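# Optimal Falsification of Causal Graphs With Marginal Outlier Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph restricts how an outlier can spread, so one anomalous sample can refute it. Orchard, Faller and Janzing (2026) built tests on this idea that need only the marginal outlier score of each variable. Their false positive control requires a polytree and a typicality condition on the sample, and their power guarantees cover two kinds of error. We give tests that remain valid under those hypotheses and are also valid, without typicality, on every DAG whose mechanisms are monotone with coherent signs. One of them, computed by a linear program, is optimal against all alternatives at once: as the outlier grows, no valid p-value based on marginal scores decays at a faster exponential rate. We also determine exactly which errors in a graph such tests can detect.

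## 1 Introduction

Causal graphs supplied by experts or by discovery algorithms are often wrong, and experiments to check them are costly. Outliers offer another source of evidence. A fault in one mechanism affects only its descendants, and the strength of these effects says something about the paths taken.

Orchard, Faller and Janzing (2026), henceforth OFJ, use this to test a candidate graph from one outlier sample. Their main result has two parts: false positive control and power guarantees. Their conditional score tests require the causal conditionals at extreme parent values, where estimation is hardest. Their marginal score tests avoid this, but leave three gaps. Validity (their Proposition 8) needs a polytree and *score typicality*, a condition on the very conditionals one hoped to avoid. Power (their Proposition 21) is established for two kinds of error. Finally, their power and optimality theorems (Theorems 22 and 23) concern conditional scores that are assumed to be independent under a wrong graph.

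We address these gaps by comparing each score with every cut between that variable and the root causes. This gives:

- **false positive control** on arbitrary DAGs with coherent monotone mechanisms, for arbitrary corruptions (Theorem 3);
- **optimality** of the resulting Fisher-type test among all valid marginal score tests, with the exact error exponent (Theorems 5 and 6);
- **a complete graphical description of the detectable errors** (Theorem 8);
- **power bounds without independence** between the erroneous scores (Propositions 9 and 10).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 works through an example, and Appendix A contains the proofs.

## 2 Related work

Information-theoretic (IT) outlier scores are due to Janzing et al. (2019) and Budhathoki et al. (2022). Orchard et al. (2025) introduced score typicality, derived it from monotonicity for cause-effect pairs, and used score jumps for root cause analysis in polytrees. OFJ turned these jumps into tests of the graph. We adopt their problem, their four statistics and their treatment of unknown root causes. Haghighat and Janzing (2026) also use monotone mechanisms on general DAGs, passing to binary tail events in order to study causal pathways of rare events. The use of monotonicity is thus not new. Our contribution is the family of cut inequalities on marginal scores, the tests built on it, and the converse results.

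For linear models, Li et al. (2025) give conditions under which a root cause has a larger z-score than its effects, such as a polytree structure or non-negative coefficients. They and Ebtekar et al. (2025) show that cancelling paths can reverse this order. Proposition 11(b) extends those examples, and part (c) makes explicit a remark of Ebtekar et al.

Signed graphs with monotone mechanisms were studied by Wellman (1990) and VanderWeele and Robins (2009). The term *coherent* comes from Mangan and Alon (2003). Our proofs use the inequality of Harris (1960), leaky noisy gates (Henrion, 1987), the percolation method for counting connected sets (Kesten, 1982), and the bound for geometric means of dependent p-values (Vovk and Wang, 2020).

## 3 Preliminaries

Let $X_1,\dots,X_n$ be real variables whose law $P$ factorises over a DAG $\mathcal G$. Edges that carry no dependence are allowed. The outlier $x$ is drawn from $\tilde P$, in which the mechanisms of a non-empty set $\mathcal R$ of root causes are replaced by arbitrary ones. Put $L=n-|\mathcal R|\ge1$. For a vector $v$, write $v(A)=\sum_{j\in A}v_j$. The upper and lower marginal IT scores of the outlier are
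$$S_j^+=-\log P(X_j\ge x_j),\qquad S_j^-=-\log P(X_j\le x_j).$$

A mechanism is *increasing* in a parent if $P(X_j>y\mid \mathrm{PA}_j)$ is non-decreasing in that parent, for all $y$ and all values of the other parents. *Decreasing* is defined likewise. Our results hold under either of two assumptions, each with its own score vector $S$ and offset $\kappa$.

1. **Increasing mechanisms:** each mechanism is increasing in each parent. Set $S_j=S_j^+$ and $\kappa=0$.
2. **Coherent mechanisms:** the edges can be signed so that mechanisms increase along positive edges and decrease along negative ones, and directed paths with the same endpoints have the same product of signs. Set $S_j=\max(S_j^+,S_j^-)$ and $\kappa=\log2$.

Fix one assumption, and call a model *admissible* if it satisfies it. The signs need not be known, and variables may be discrete. Assumption 2 covers, with any noise distributions, all linear models on polytrees and all linear models with non-negative coefficients on any DAG. We take scores to be finite. Infinite ones can be handled by capping all scores at a common constant, which preserves inequality (1) below.

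For comparison, OFJ give $m\ge1$ parents with total score $\Sigma$ the joint score $\Sigma-\log\sum_{l<m}\Sigma^l/l!$, and give an empty parent set the score $0$. Their *jump* at a node is the positive part of its score minus this joint score. Score typicality says that the conditional IT score of the node is at least its jump. Their *continuity* assumption says that the scored features have conditional densities. It makes the conditional scores of the non-root causes independent $\mathrm{Exp}(1)$ variables.

**Problem statement:** given a candidate DAG $\hat{\mathcal G}$, test $H_0:\hat{\mathcal G}=\mathcal G$ from $S$. A *marginal p-value* is a measurable function $q\ge0$ with $\tilde P(q(S)\le\alpha)\le\alpha$ for all $\alpha\ge0$, all admissible models on $\hat{\mathcal G}$ and all corruptions at $\mathcal R$. *Marginal tests* of level $\alpha$, possibly randomised, are defined in the same way.

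## 4 Falsifying causal graphs with cuts

We assume that $\mathcal R$ is known until Section 4.5.

### 4.1 Marginal score tests on general DAGs

**Definition 1 (Region).** A *region* of a node $i\notin\mathcal R$ is a set $B\ni i$, disjoint from $\mathcal R$, in which every node has a directed path to $i$ inside $B$. Its *boundary* $\partial B$ is the set of nodes outside $B$ with a child in $B$.

Every directed path from $\mathcal R$ to $i$ meets $\partial B$. Let $\mathcal Z_{\mathcal G}(s)$ be the set of non-negative vectors $z=(z_j)_{j\notin\mathcal R}$ such that
$$s_i\le s(\partial B)+z(B)+\kappa|B|\tag{1}$$
for every $i\notin\mathcal R$ and every region $B$ of $i$ in $\mathcal G$.

**Lemma 2 (Cut inequalities).** For any admissible model on $\mathcal G$ and any corruption, the outlier can be generated jointly with independent $\mathrm{Exp}(1)$ variables $Z=(Z_j)_{j\notin\mathcal R}$ so that $Z\in\mathcal Z_{\mathcal G}(S)$.

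Under Assumption 1 and continuity, the $Z_j$ are the conditional scores. We do not observe them, but the marginal scores confine them to a polyhedron. We can therefore give the candidate graph the most favourable point of its polyhedron.

Let $h(z)$ be any of the four statistics of OFJ: the sum, the maximum, the number of coordinates at least $t$, or the Kolmogorov–Smirnov (KS) distance from $\mathrm{Exp}(1)$. Let $\bar F_h(u)=\Pr(h(Z)\ge u)$, and define
$$T_h(s)=\inf\{h(z):z\in\mathcal Z_{\hat{\mathcal G}}(s)\},\qquad p_h(s)=\bar F_h(T_h(s)).$$

**Theorem 3 (False positive control).** For every DAG $\hat{\mathcal G}$, each $p_h$ is a marginal p-value. With $\kappa=0$ and any IT scores, $p_h$ is also a p-value for $H_0$ under the hypotheses of OFJ: continuity, a polytree, and almost sure score typicality.

In particular the KS test now has a marginal version, which it lacks in OFJ. Our main test uses the sum. Writing $T=T_{\rm sum}$, its p-value is
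$$p_{\rm sum}=e^{-T}\sum_{l=0}^{L-1}\frac{T^l}{l!},\qquad\text{so that}\qquad e^{-T}\le p_{\rm sum}\le e^{-T}(1+T)^{L-1}.\tag{2}$$

There can be exponentially many regions, but they need not be enumerated. Let $\widehat{\mathrm{pa}}(i)$ be the parents of $i$ in $\hat{\mathcal G}$, and put $J_i=\max\{0,\,s_i-s(\widehat{\mathrm{pa}}(i))-\kappa\}$.

**Proposition 4 (Computation).** $T_{\rm sum}$ and $T_{\max}$ are the values of linear programs of size polynomial in $n$. Every $z\in\mathcal Z_{\hat{\mathcal G}}(s)$ satisfies $z\ge J$, and on a polytree $\mathcal Z_{\hat{\mathcal G}}(s)=\{z:z\ge J\}$.

For the other two statistics, any lower bound on $T_h$, such as one obtained from $z\ge J$, still gives a valid test.

### 4.2 Bounding the evidence in marginal scores

We next show that the cut inequalities capture essentially all the evidence that marginal scores contain. Let $d\ge2$ bound the in-degrees of $\hat{\mathcal G}$. Set $c=\kappa$ if $\hat{\mathcal G}$ is a polytree, and $c=\kappa+1+\log d$ otherwise. Let $\mathrm{cut}_i(s)$ be the minimum of $s(\partial B)$ over the regions of $i$ in $\hat{\mathcal G}$.

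**Theorem 5 (Optimality at every score vector).** Let $s\in[0,\infty)^n$.

(a) Every marginal p-value $q$ satisfies $q(s)\ge e^{-T(s)-cL}$. Hence
$$p_{\rm sum}(s)\le e^{cL}\,(1+T(s))^{L-1}\,q(s).$$

(b) If $s_i+L\log2\le\mathrm{cut}_i(s)$ for all $i\notin\mathcal R$, then every level-$\alpha$ marginal test rejects $s$ with probability at most $\alpha$.

(c) Suppose $q$ is required to be valid only when all ordinary and corrupted mechanisms have densities. If $\min_j s_j\ge\kappa$ and $\xi$ has independent $\mathrm{Exp}(1)$ coordinates, then for all $\delta>0$,
$$\Pr\big(q(s+\xi)\le\delta\, e^{-T(s)-cL}\big)\le\delta.$$

Part (a) is pointwise, so it applies under every alternative. Part (c) shows that the bound is not an artefact of allowing discrete models. For strong outliers the remaining factor is negligible.

**Theorem 6 (Optimal exponent and detection boundary).** Fix $\hat{\mathcal G}$ and $\mathcal R$. Consider any sequence of models and corruptions for which $S/\lambda\to\sigma\in[0,\infty)^n$ in probability as $\lambda\to\infty$. Let $I(\sigma)$ be $T(\sigma)$ computed with $\kappa=0$. Then, for every marginal p-value $q$,
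$$-\frac1\lambda\log p_{\rm sum}(S)=I(\sigma)+o_P(1),\qquad -\frac1\lambda\log q(S)\le I(\sigma)+o_P(1).$$
If $\sigma_i>\mathrm{cut}_i(\sigma)$ for some $i\notin\mathcal R$, then $I(\sigma)>0$ and the power of the sum test tends to one. If $\sigma_i<\mathrm{cut}_i(\sigma)$ for all $i\notin\mathcal R$, then every level-$\alpha$ marginal test has asymptotic power at most $\alpha$.

### 4.3 Power guarantees

Theorem 6 concerns a given model. We now ask which errors in the graph are detectable in at least some models.

**Definition 7 (Bypass).** A *bypass* is a directed path in the true graph $\mathcal G$, from $\mathcal R$ to a node $i\notin\mathcal R$, that contains no node of $\widehat{\mathrm{pa}}(i)$.

**Theorem 8 (Detectable errors).**

(a) If there is a bypass, then there is a non-empty open set of linear Gaussian models on $\mathcal G$ with positive coefficients, and of mean-shift directions at $\mathcal R$, for which $p_{\rm sum}\to0$ in probability as the shift grows.

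(b) Suppose there is no bypass. For every admissible model on $\mathcal G$, every corruption and every marginal p-value $q$, the variable $-\log q(S)$ is stochastically at most $L(\Gamma+\kappa L+c)$. Here $\Gamma$ is a sum of $L$ independent $\mathrm{Exp}(1)$ variables.

Thus marginal scores can provide unbounded evidence against $\hat{\mathcal G}$ if and only if there is a bypass. OFJ treat an affected node whose claimed parents are all unaffected, or are all among its own descendants. Both errors create bypasses. So do mixtures of the two, and so does mistaking a sibling for a parent in a tree.

For a non-asymptotic bound, let $\mathcal A$ consist of $\mathcal R$ and its descendants in $\mathcal G$. Define the *excess* of a region $B$ of $i$ in $\hat{\mathcal G}$ as
$$S_i-S(\partial B\cap\mathcal A)-\kappa\big(|B|+|\partial B\setminus\mathcal A|\big).$$
Let $t_\alpha$ satisfy $\Pr(\Gamma\ge t_\alpha)=\alpha$.

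**Proposition 9 (Power of the sum test).** Let the true model be arbitrary, and let $B_1,\dots,B_m$ be fixed disjoint regions in $\hat{\mathcal G}$. Suppose that, with probability at least $1-\varepsilon$, all have excess at least $b\ge t_\alpha/m$. Put $M=\sum_l|\partial B_l\setminus\mathcal A|$. Then
$$\tilde P(p_{\rm sum}\le\alpha)\ge1-\varepsilon-\exp\Big(1-\frac{mb-t_\alpha}{M}\Big),$$
where the last term is zero if $M=0$.

For example, take $\kappa=0$ and assume, as OFJ do, that all affected nodes have score at least $\lambda$. Their first kind of error gives singleton regions with $b=\lambda$ and $\varepsilon=0$. If the only claimed parent of an affected node $i$ is a true child $j$ with $S_j\le\eta S_i$, $\eta<1$, the excess is at least $(1-\eta)\lambda$, which is their bound for the second kind. Proposition 9 also covers larger regions, and accounts for the random scores of unaffected parents.

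Independence can be removed from their conditional KS bound as well. Write $D_L$ for the KS statistic of the conditional scores under $\hat{\mathcal G}$, and $D^{\rm crit}$ for its critical value.

**Proposition 10 (KS power without independence).** Assume continuity. Suppose a fixed set of $\pi L$ non-root causes all have conditional scores at least $b$ with probability at least $1-\varepsilon$, and that the other non-root causes have their true parents in $\hat{\mathcal G}$. If $\Delta=\pi(1-e^{-b})-D^{\rm crit}>0$, then
$$\tilde P(D_L\ge D^{\rm crit})\ge1-\varepsilon-\exp\big(-\max\{2,e^b/2\}\,L\Delta^2\big).$$

OFJ model the case $\varepsilon=0$ by an iid mixture and obtain $1-2\exp(-2L\Delta^2)$. For fixed $L$ our bound tends to one as $b\to\infty$, whereas theirs does not.

### 4.4 The role of the assumptions

**Proposition 11 (Three obstructions).**

(a) Without score typicality, the marginal Fisher and Tippett tests of OFJ have false positive rate arbitrarily close to one on linear Gaussian models on $X_1\to Y\leftarrow X_2$ with positive coefficients.

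(b) Every DAG with an incoherent assignment of signs carries linear models that respect those signs and have one root cause, in which the two-sided score of a non-root cause diverges while all other scores stay bounded in probability.

(c) If arbitrary mechanisms are allowed on $X\to Y$ with root cause $X$, then every level-$\alpha$ test based on $S$ rejects each $s\in(\kappa,\infty)^2$ with probability at most $\alpha$.

On polytrees, with $\kappa=0$, our $J_i$ differs from the jump of OFJ only by omitting their logarithmic term. Part (a) shows that keeping this term can destroy validity when typicality is not assumed. By part (b), coherence is exactly the condition on a signed DAG under which the two-sided cut inequalities always hold. Part (c) shows that some restriction on the mechanisms is needed.

### 4.5 Unknown root causes and estimated scores

Suppose we know only that $|\mathcal R|\le k<n$. Following OFJ, we take the largest p-value over all sets of $k$ root causes. Let $T^k$ be the smallest value of $T$ over these sets, and let $p^k$ be given by (2) with $T=T^k$ and $L=n-k$.

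**Proposition 12 (Leave-$k$-out is optimal).** The p-value $p^k$ is valid whenever $|\mathcal R|\le k$. Any $q$ that is a marginal p-value for all such $\mathcal R$ satisfies $p^k\le e^{cL}(1+T^k)^{L-1}q$.

*Proof.* A corruption at $\mathcal R$ is also a corruption at any superset of size $k$, so Theorem 3 gives validity. For the bound, apply Theorem 5(a) to a set attaining $T^k$. ∎

Scores may also be estimated from independent ordinary samples. Given the outlier, the tail counts are binomial, so exact confidence intervals give $\underline s\le S\le\overline s$ with probability at least $1-\delta$. Use $\underline s$ on the left of (1) and $\overline s$ on the right. On the coverage event this only enlarges the polyhedron. Adding $\delta$ to the resulting p-value therefore gives finite-sample validity, as in Berger and Boos (1994).

## 5 Example

Take a linear Gaussian model with unit variances and edges $1\to2$, $2\to3$, $2\to4$, $1\to5$. Let the edge correlations be positive, with squares $0.5$, $0.9$, $0.9$ and $0.8$. Shifting $X_1$ by $\sqrt{2\lambda}$ gives $\sigma=(1,\,0.5,\,0.45,\,0.45,\,0.8)$.

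| Error in $\hat{\mathcal G}$ | Bypass | Outcome as $\lambda\to\infty$ |
|---|---|---|
| $2\to5$ replaces $1\to5$ | yes | $p_{\rm sum}=e^{-0.3\lambda+o_P(\lambda)}$ |
| $3\to5\leftarrow4$ replaces $1\to5$ | yes | $p_{\rm sum}=e^{-0.3\lambda+o_P(\lambda)}$ |
| $5\to3$ replaces $2\to3$ | yes | power at most $\alpha$ for all marginal tests in this model |
| $1\to3$ replaces $2\to3$ | no | bounded evidence in every admissible model |

The first two errors are of neither kind treated by OFJ. In the second, all their jumps are zero with probability tending to one, because $0.8<0.45+0.45$ and scores decrease along the other edges. Their marginal p-values therefore tend to one. The region $\{3,4,5\}$, however, has boundary $\{2\}$, and $\sigma_5-\sigma_2=0.3$.

## 6 Conclusion

For coherent monotone models, a linear program over cuts measures the evidence that marginal scores provide against a causal graph. The resulting test is valid on every DAG, attains the optimal exponent, and can detect precisely the errors that create a bypass. The optimality is relative to tests based on marginal scores, and conditional scores can reveal more. The factor in Theorem 5(a) is exponential in $L$, so sharp results for weak outliers in large graphs remain open. We have not evaluated the tests on data.

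## References

- Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89.
- Budhathoki, K., Minorics, L., Blöbaum, P. and Janzing, D. (2022). Causal structure-based root cause analysis of outliers. *ICML*.
- Ebtekar, A., Wang, Y. and Janzing, D. (2025). Toward universal laws of outlier propagation. *UAI*. arXiv:2502.08593.
- Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.* 38.
- Haghighat, A. and Janzing, D. (2026). Formalizing and falsifying causal pathways of rare events. arXiv:2605.31254.
- Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.
- Henrion, M. (1987). Practical issues in constructing a Bayes' belief network. *UAI*.
- Janzing, D., Budhathoki, K., Minorics, L. and Blöbaum, P. (2019). Causal structure based root cause analysis of outliers. arXiv:1912.02724.
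- Kesten, H. (1982). *Percolation Theory for Mathematicians*. Birkhäuser.
- Li, J., Chu, B. B., Scheller, I. F., Gagneur, J. and Maathuis, M. H. (2025). Root cause discovery via permutations and Cholesky decomposition. *JRSS B*.
- Mangan, S. and Alon, U. (2003). Structure and function of the feed-forward loop network motif. *PNAS* 100.
- Orchard, W. R., Faller, P. M. and Janzing, D. (2026). Falsifying causal graphs with outlier events. *UAI*. arXiv:2607.12145.
- Orchard, W. R., Okati, N., Garrido Mejia, S. H., Blöbaum, P. and Janzing, D. (2025). Root cause analysis of outliers with missing structural knowledge. *NeurIPS*. arXiv:2406.05014.
- VanderWeele, T. J. and Robins, J. M. (2009). Properties of monotonic effects on directed acyclic graphs. *JMLR* 10.
- Vovk, V. and Wang, R. (2020). Combining p-values via averaging. *Biometrika* 107.
- Wellman, M. P. (1990). Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence* 44.

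## Appendix A: Proofs

### A.1 Proof of Lemma 2

We use Harris's inequality in the following form (Esary et al., 1967). If the indicators of finitely many events are non-decreasing functions of independent real variables, then the probability of their intersection is at least the product of their probabilities.

Let $f_j(\mathrm{pa}_j,u)$, $u\in(0,1)$, be the conditional quantile function of the ordinary mechanism of $X_j$. It is non-decreasing in $u$, and monotone in each parent in the direction of the edge sign. Generate the outlier from independent uniform variables $U_j$, with $x_j=f_j(x_{\mathrm{pa}(j)},U_j)$ for $j\notin\mathcal R$ and the corrupted quantile functions on $\mathcal R$. Put $Z_j=-\log(1-U_j)$ under Assumption 1, and $Z_j=-\log(2\min\{U_j,1-U_j\})$ under Assumption 2. In both cases the $Z_j$ are independent $\mathrm{Exp}(1)$ variables.

Now fix $x$ and $U$. Generate an ordinary sample $X'\sim P$ from fresh uniform variables by $X'_j=f_j(X'_{\mathrm{pa}(j)},U'_j)$. Let $B$ be a region of $i$.

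We assign signs $\epsilon_j$ to $i$ and its ancestors. Under Assumption 1 all are $+1$. Under Assumption 2, choose $\epsilon_i$ with $S_i=S_i^{\epsilon_i}$, and let $\epsilon_j$ be $\epsilon_i$ times the common sign of the directed paths from $j$ to $i$. Every edge $k\to j$ among these nodes then has sign $\epsilon_k\epsilon_j$. Hence $\epsilon_jX'_j$ is a non-decreasing function of $\epsilon_jU'_j$ and of $(\epsilon_kX'_k)_{k\in\mathrm{pa}(j)}$. By induction it is non-decreasing in the independent variables $\epsilon_lU'_l$.

Consider the events
$$\{\epsilon_kX'_k\ge\epsilon_kx_k\}\quad(k\in\partial B),\qquad\{\epsilon_jU'_j\ge\epsilon_jU_j\}\quad(j\in B).$$
Their indicators are non-decreasing in those variables. Their probabilities are at least $e^{-S_k}$ and $e^{-Z_j-\kappa}$, respectively.

Suppose that they all occur. Each $j\in B$ has its parents in $B\cup\partial B$, and uses the same function $f_j$ in both samples. Induction in topological order therefore gives $\epsilon_jX'_j\ge\epsilon_jx_j$ for all $j\in B$. By Harris's inequality,
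$$e^{-S_i}=\Pr(\epsilon_iX'_i\ge\epsilon_ix_i)\ge e^{-S(\partial B)-Z(B)-\kappa|B|}.$$
This is (1). ∎

### A.2 Proof of Proposition 4

Build a network with a source and two vertices $j^{\rm in},j^{\rm out}$ for each node $j$. Its arcs are:

- from the source to $j^{\rm in}$, with capacity $z_j+\kappa$, or $\infty$ if $j\in\mathcal R$;
- from $j^{\rm in}$ to $j^{\rm out}$, with capacity $s_j$;
- from $k^{\rm out}$ to $j^{\rm in}$, with capacity $\infty$, for each edge $k\to j$ of $\hat{\mathcal G}$.

Take $i^{\rm in}$ as the sink. For a cut of finite capacity, let $B_0$ be the set of $j$ with $j^{\rm in}$ on the sink side. Then $i\in B_0$, the set $B_0$ avoids $\mathcal R$, and $k^{\rm out}$ is on the sink side for each parent $k$ of a node in $B_0$. The least capacity given $B_0$ is thus $z(B_0)+\kappa|B_0|+s(\partial B_0)$.

The nodes that reach $i$ inside $B_0$ form a region $B\subseteq B_0$ with $\partial B\subseteq\partial B_0$. So the minimum cut equals the minimum over regions of the right side of (1). By the max-flow min-cut theorem, (1) holds for all regions of $i$ exactly when there is a flow of value $s_i$ into $i^{\rm in}$. Introducing one flow for each $i$ describes $\mathcal Z_{\hat{\mathcal G}}(s)$ by polynomially many linear constraints. Minimising a sum or a maximum subject to these is a linear program.

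The singleton regions give $z\ge J$. In a polytree, each node of $(B\cup\partial B)\setminus\{i\}$ has exactly one child in $B$, since two would give two directed paths to $i$. Summing the singleton inequalities over $B$ then gives
$$s(B)\le s(B\setminus\{i\})+s(\partial B)+z(B)+\kappa|B|,$$
which is (1). ∎

### A.3 Proof of Theorem 3

Under $H_0$, Lemma 2 gives $T_h(S)\le h(Z)$. Hence $p_h(S)\ge\bar F_h(h(Z))$, and the latter is a p-value.

Under the hypotheses of OFJ, let $Z$ instead be the conditional scores of the non-root causes. Their joint parent score is at most the sum of the parents' scores, so typicality gives $Z\ge J$. By Proposition 4, $Z\in\mathcal Z_{\hat{\mathcal G}}(S)$, and the same argument applies. ∎

### A.4 Proof of Theorem 5

We first construct null models under which a given score vector is likely.

**Lemma 13 (Least favourable models).** Let $w=(w_j)_{j\notin\mathcal R}$ be non-negative. Suppose that either

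(i) for all $i\notin\mathcal R$, $\sum_Be^{-w(B)-s(\partial B)}\le e^{-s_i}$, summing over the regions of $i$ in $\hat{\mathcal G}$; or

(ii) $\hat{\mathcal G}$ is a polytree and $s_i\le s(\widehat{\mathrm{pa}}(i))+w_i$ for all $i\notin\mathcal R$.

Then some model on $\hat{\mathcal G}$ with increasing mechanisms, and some corruption at $\mathcal R$, satisfy $\tilde P(S=s)\ge e^{-\sum_jw_j}$.

*Proof.* Let $E_j$ be independent $\mathrm{Exp}(1)$ variables. For $r\in\mathcal R$ set $X_r=\mathbb I[E_r\ge s_r]$. For $j\notin\mathcal R$ set
$$\Omega_j=\{E_j\ge w_j\text{ and }X_k\ge1\text{ for all }k\in\widehat{\mathrm{pa}}(j)\},\qquad X_j=\mathbb I[\Omega_j\text{ occurs or }E_j\ge a_j].$$
These mechanisms are increasing. We choose the thresholds $a_j\in[s_j,\infty]$ in topological order so that $P(X_j=1)=e^{-s_j}$.

Suppose this has been done for the nodes before $i$. We claim that $P(\Omega_i)\le e^{-s_i}$. In case (ii) the parents of $i$ are independent, so $P(\Omega_i)=e^{-w_i-s(\widehat{\mathrm{pa}}(i))}$ and the claim follows.

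In case (i), suppose $\Omega_i$ occurs. Let $B$ be the set of nodes with a directed path to $i$ all of whose nodes $j$ are non-root causes at which $\Omega_j$ occurs. This is a region, and $E_j\ge w_j$ for $j\in B$. Each $k\in\partial B$ has $X_k=1$, and either $k\in\mathcal R$ or $\Omega_k$ fails. In both cases $E_k\ge s_k$. For a fixed region these inequalities hold together with probability $e^{-w(B)-s(\partial B)}$. A union bound over regions proves the claim.

The function $a\mapsto P(\Omega_i\cup\{E_i\ge a\})$ is continuous on $[s_i,\infty]$. It is at least $e^{-s_i}$ at $a=s_i$, and at most $e^{-s_i}$ at $a=\infty$. Let $a_i$ be the smallest point at which it equals $e^{-s_i}$.

Finally, corrupt the root causes to the constant $1$. If $E_j\ge w_j$ for all $j\notin\mathcal R$, then every variable equals $1$. At that point $S_j^+=s_j$ and $S_j^-=0$, so $S=s$ under either assumption. ∎

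**Part (a).** Let $z$ attain $T(s)$, and put $w_j=z_j+c$. On a polytree, (ii) holds by the singleton case of (1). For other graphs, (1) gives
$$e^{-w(B)-s(\partial B)}\le e^{-s_i}(ed)^{-|B|},$$
so (i) follows once we show $\sum_B(ed)^{-|B|}\le1$.

Declare each node open independently with probability $\rho=1/d$. Consider the event that all of $B$ is open and all of $\partial B$ is closed. On this event, $B$ is exactly the set of nodes with an open directed path to $i$. These events are therefore disjoint for different regions of $i$, and each requires $i$ to be open. Thus
$$\sum_B\rho^{|B|}(1-\rho)^{|\partial B|}\le\rho.$$
At most $d|B|$ edges end in $B$, and at least $|B|-1$ of them start in $B$. Hence $|\partial B|\le(d-1)|B|+1$. Since $(1-1/d)^{d-1}\ge1/e$,
$$\sum_B(ed)^{-|B|}\le\sum_B\big(\rho(1-\rho)^{d-1}\big)^{|B|}\le\frac{\rho}{1-\rho}\le1.$$

Lemma 13 now gives a null model for which
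$$e^{-T(s)-cL}\le\tilde P(S=s)\le\tilde P\big(q(S)\le q(s)\big)\le q(s).$$
The second assertion follows from (2).

**Part (b).** Each node has at most $2^{L-1}$ regions, so (i) holds with $w=0$. Some null model therefore has $S=s$ almost surely, and a level-$\alpha$ test rejects it with probability at most $\alpha$.

**Part (c).** We make the model of part (a) continuous. Given the values $x'_k$ of its parents, node $j$ first draws a bit from its binary mechanism, with inputs $\mathbb I[x'_k\ge s_k]$. It then draws $X'_j$ from $\mathrm{Exp}(1)$ conditioned on $[s_j,\infty)$ if the bit is $1$, and on $[0,s_j)$ otherwise. If $s_j=0$ the bit is always $1$, by the choice of thresholds.

These mechanisms have densities. They are increasing, because each is a mixture of two ordered laws whose weight on the larger law is non-decreasing in the parents. The bits have the same joint law as before, so each $X'_j$ is $\mathrm{Exp}(1)$ under $P$. Its score at any value $x'_j\ge\kappa$ is therefore $x'_j$.

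Corrupt the root causes by setting their bits to $1$. All bits then equal $1$ with probability at least $e^{-T(s)-cL}$. Given this event, $S$ has the law of $s+\xi$. Hence, for all $u>0$,
$$u\ge\tilde P(q(S)\le u)\ge e^{-T(s)-cL}\Pr(q(s+\xi)\le u).$$
Take $u=\delta e^{-T(s)-cL}$. ∎

### A.5 Proof of Theorem 6

A vector feasible with offset $0$ is feasible with offset $\kappa$. Conversely, adding $\kappa$ to each coordinate of a vector feasible with offset $\kappa$ makes it feasible with offset $0$. Thus $0\le I(s)-T(s)\le\kappa L$.

The function $I$ is positively homogeneous. Adding $\|s-s'\|_1$ to each coordinate of a vector feasible for $s$ makes it feasible for $s'$, so $|I(s)-I(s')|\le L\|s-s'\|_1$. It follows that $T(S)/\lambda\to I(\sigma)$ in probability. The two displayed statements now follow from (2) and Theorem 5(a).

We have $I(\sigma)=0$ exactly when $z=0$ is feasible, that is, when $\sigma_i\le\mathrm{cut}_i(\sigma)$ for all $i\notin\mathcal R$. If all these inequalities are strict, then $S$ satisfies the hypothesis of Theorem 5(b) with probability tending to one. ∎

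### A.6 Proof of Theorem 8

**Part (a).** Let $X=\beta X+N$, where $N$ is standard Gaussian and $\beta\ge0$ is supported on the edges of $\mathcal G$. The corruption adds $\sqrt{2\lambda}\,v$ to $N$, where $v\ge0$ is supported on $\mathcal R$. Put $\theta=(\mathrm{Id}-\beta)^{-1}v\ge0$. Since $-\log\Pr(N_1\ge u)\sim u^2/2$, we have $S/\lambda\to\sigma$ with $\sigma_j=\theta_j^2/\mathrm{Var}_P(X_j)$.

Take a bypass ending at $i$. Let $\beta$ equal $1$ on its edges and $0$ elsewhere, and let $v$ be the indicator of its first node. Then $\theta$ is the indicator of the path, so $\sigma_i>0=\sigma(\widehat{\mathrm{pa}}(i))$. As $\sigma$ is continuous in $(\beta,v)$, the inequality $\sigma_i>\sigma(\widehat{\mathrm{pa}}(i))$ persists for all nearby parameters with positive coefficients and shifts. Apply Theorem 6.

**Part (b).** Let $B$ be a region of $i$ in $\hat{\mathcal G}$, with boundary $C$. We claim that every directed path in $\mathcal G$ from $\mathcal R$ to $i$ meets $C$. Let $j$ be the first node of such a path that lies in $B$. The part of the path up to $j$ is not a bypass, so it contains a node of $\widehat{\mathrm{pa}}(j)$. That node precedes $j$ on the path. It thus lies outside $B$, and hence in $C$.

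Let $B'$ be the set of nodes with a directed path to $i$ in $\mathcal G$ that avoids $C$. By the claim, $B'$ is a region of $i$ in $\mathcal G$, and its boundary in $\mathcal G$ lies in $C$. With $\Gamma=\sum_jZ_j$, Lemma 2 gives
$$S_i\le S(C)+\Gamma+\kappa L.$$
The constant vector with entries $\Gamma+\kappa L$ therefore belongs to $\mathcal Z_{\hat{\mathcal G}}(S)$. So $T(S)\le L(\Gamma+\kappa L)$, and Theorem 5(a) completes the proof. ∎

### A.7 Proof of Proposition 9

List the variables $S_j-\kappa$, for $j\in\partial B_l\setminus\mathcal A$ and $l\le m$, with multiplicity, as $Y_1,\dots,Y_M$. Nodes outside $\mathcal A$ keep their ordinary marginals, so $\tilde P(Y_a\ge u)\le e^{-u}$ for all real $u$.

On the event that all excesses are at least $b$, summing (1) over the disjoint regions gives $T(S)\ge mb-\sum_aY_a$. If $M=0$ we are done. Otherwise, failure to reject on this event implies that the average $\bar Y$ is at least $u=(mb-t_\alpha)/M$. By convexity,
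$$\tilde P(\bar Y\ge u)\le\mathbb E(\bar Y-u+1)_+\le\frac1M\sum_a\mathbb E(Y_a-u+1)_+\le\int_{u-1}^\infty e^{-y}\,dy=e^{1-u}.\qquad∎$$

### A.8 Proof of Proposition 10

Let $Y$ count the scores that are at least $b$ among the other $(1-\pi)L$ non-root causes. These are true conditional scores, so $Y$ is binomial with mean $\mu=(1-\pi)Le^{-b}$. On the assumed event,
$$D_L\ge\frac{\pi L+Y}{L}-e^{-b}=D^{\rm crit}+\Delta+\frac{Y-\mu}{L}.$$
Failure to reject then requires $Y-\mu<-L\Delta$, which is impossible if $\pi=1$. Otherwise Hoeffding's inequality bounds its probability by $\exp(-2L\Delta^2)$. The lower-tail Chernoff inequality bounds it by $\exp(-L^2\Delta^2/(2\mu))\le\exp(-e^bL\Delta^2/2)$. ∎

### A.9 Proof of Proposition 11

**Part (a).** Let $X_1,X_2,N$ be independent standard Gaussians and $Y=X_1+\delta(X_2+N)$. Use upper scores, and corrupt $X_1$ by a shift $\mu$. For fixed $\mu$, we have $S_Y\to S_1$ almost surely as $\delta\downarrow0$. The jump of OFJ at $Y$ therefore tends to
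$$\max\{0,\ \log(1+S_1+S_2)-S_2\}.$$
This diverges almost surely as $\mu\to\infty$. Choosing $\mu$ large and then $\delta$ small makes the jump exceed any fixed critical value with probability arbitrarily close to one.

**Part (b).** Among pairs of directed paths with common endpoints and opposite signs, choose one of least total length, say from $a$ to $y$. The paths share no interior node, since splitting them there would give a shorter such pair. At least one of them has an interior node. Let $r$ be the last interior node of that path.

Let $X_a$ and all nodes off the two paths be independent standard Gaussians. Let each interior node equal its predecessor times the edge sign. Let $X_y$ be the signed sum of its two predecessors plus $\delta N$, with $N$ an independent standard Gaussian. The two contributions cancel, so $X_y=\delta N$ under $P$.

Now shift $X_r$ by $\sqrt\delta$. Then $X_y/\delta=N\pm\delta^{-1/2}$, so $S_y\to\infty$ as $\delta\downarrow0$. All other scores stay bounded in probability.

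**Part (c).** Let $X$ be uniform on $[0,1)$ and $Y=X+e^{-s_1}-e^{-s_2}\pmod 1$. Corrupt $X$ to the constant $1-e^{-s_1}$. Then $Y=1-e^{-s_2}$, so $S=s$ almost surely under this null model. ∎
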